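\documentclass[9pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{The Statistical Gap between Total and Discounted Return Maximization in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reinforcement learning (RL) is usually judged by total return and trained on discounted return. We study what this substitution buys when a policy is learned from a batch of transitions, with a function class that is only known to contain the optimal action value. Under a coverage condition that makes discounted problems learnable from polynomially many samples, we prove that maximizing the total return requires exponentially many, even with two candidate functions. We then identify the missing information, which we call a clock: a rescaling and shaping of the reward whose mean is at least one at every step. Given a class containing a clock, a new loss built from undiscounted Bellman errors learns the total return at a rate that is minimax optimal up to the logarithm of the class size. The environment may contain cycles that never terminate. The result also determines the rate for discounted problems. With coverage coefficient $\xi$, an $\varepsilon$-optimal policy needs $\xi(1-\gamma)^{-5}\varepsilon^{-2}$ samples up to logarithms, whereas the previous upper bound was $\xi^2(1-\gamma)^{-12}\varepsilon^{-4}$.
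\end{abstract}

\section{Introduction}

Many tasks in reinforcement learning (RL), from games to robot control, are Markov decision processes (MDPs) in which success is measured by the total return. Most algorithms optimize a discounted return instead. Yin \textit{et al.}~\cite{yin} showed that the two objectives can favor opposite policies when the environment has cyclic states. They bounded the loss in total return by the Bellman loss together with a bias due to discounting, and asked for a well-behaved training objective that stays consistent with the total return.

This raises a basic question: \textbf{with function approximation, can the total return be learned from as little data as the discounted return?} We consider a learner with a batch of transitions and a class $\cF$ containing the optimal action value of the objective in question. This assumption is called realizability. The Bellman loss contains a conditional expectation inside a square, so it cannot in general be estimated from such data. Even so, Xie and Jiang~\cite{bvft} proved that discounted problems are learnable when the data cover every one-step transition. The following example shows why the total return is different.

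\begin{example}[a cycle that exists only in the data]
\label{ex:levels}
Fix $\theta\in\{\pm1\}$ and levels $0,1,\dots,m$, where level $0$ is terminal. Let
\[
v_j=\tfrac12\big(1-(3/4)^j\big)\ \ (0\le j<m),\qquad v_m=\tfrac12,
\]
and $c_j=v_j-v_{j-1}$. Each non-terminal level contains many states, half of type 1 and half of type 2. Transitions follow Table~\ref{tab:levels}. Rewards take values in $\{\pm1\}$, and every non-terminal successor has type 1. Since $v_m-v_j=3c_j$ for $1\le j<m$, every state of level $j$ has value $\theta v_j$, whatever its type.
\end{example}

\begin{table}[htb]
\centering
\begin{tabular}{l|ccc}
\hline
State of level $j$ & Probability & Next level & Mean reward\\
\hline
type 1, or $j=m$ & $1$ & $j-1$ & $\theta c_j$\\
\hline
type 2, $j<m$ & $1/2$ & $j-1$ & $-2\theta c_j$\\
 & $1/2$ & $m$ & $0$\\
\hline
equal mixture, $j<m$ & $3/4$ & $j-1$ & $0$\\
 & $1/4$ & $m$ & $0$\\
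\hline
\end{tabular}
\caption{Transitions of Example~\ref{ex:levels}. A learner that cannot see the types observes the last two rows, which do not depend on $\theta$.}
\label{tab:levels}
\end{table}

Every real trajectory in this example ends within $m+1$ steps. The two candidate value functions, however, do not separate the types. Seen through them, the data describe a chain that keeps returning to level $m$ and takes exponentially long to end. The only evidence about $\theta$ is the exponentially small reward bias $c_m$, although the value of level $m$ is $\pm1/2$. Thus \textbf{function approximation can create cyclic states where the environment has none.}

Discounting prevents this, because it ends the apparent chain at the same known rate as the real one. We show that \textbf{a certificate of progress, which we call a clock, gives the statistical benefit of discounting without changing the objective.} The learner only needs a class of candidates that contains one. Table~\ref{tab:rates} summarizes the results.

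\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|l}
\hline
Objective & Samples & Bound\\
\hline
Discounted & $\xi^2(1-\gamma)^{-12}\varepsilon^{-4}$ & upper~\cite{bvft}\\
Discounted & $\xi(1-\gamma)^{-5}\varepsilon^{-2}$ & upper and lower\\
Total, no clock & $2^{\Omega(\min\{L_{\max},\xi\})}$ & lower\\
Total, with clock & $\xi ML^4\varepsilon^{-2}$ & upper and lower\\
\hline
\end{tabular}
\caption{Samples for an $\varepsilon$-optimal policy under realizability, with logarithms omitted. Here $\xi$ measures coverage, $M$ bounds the values, $L_{\max}$ bounds the trajectory length, and $L$ is the range of the clock. The last three rows are proved in this work.}
\label{tab:rates}
\end{table}

\textbf{Contributions:}

(1) \textbf{An Exponential Gap between the Two Objectives.}
Realizability and one-step coverage do not suffice to maximize the total return from polynomially many samples. This remains true when complete trajectories are observed (Theorem~\ref{thm:gap}).

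(2) \textbf{A Loss that Closes the Gap.}
Given a class containing a clock, we construct a loss whose minimizer is near-optimal for the total return (Theorem~\ref{thm:upper}). It needs no closure of $\cF$ under the Bellman operator and has no discounting bias.

(3) \textbf{The Minimax Rate under Realizability.}
We prove a matching lower bound that already holds for discounted problems (Theorem~\ref{thm:lower}). The optimal dependence on coverage, horizon and accuracy is therefore the same for both objectives once a clock is available.

\section{Background}

\subsection{Related works}

Most analyses of batch RL with function approximation assume Bellman completeness, meaning that the Bellman update of every candidate can be represented~\cite{antos,chen}. Under this assumption, Xie and Jiang~\cite{xie20} obtain a rate of $\xi(1-\gamma)^{-4}\varepsilon^{-2}$. In tabular problems with a generative model, the optimal horizon factor is $(1-\gamma)^{-3}$~\cite{azar}.

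The closest work is the BVFT tournament of Xie and Jiang~\cite{bvft}. It assumes realizability and a one-step coverage condition that goes back to Munos~\cite{munos}. It uses $\widetilde O(\xi^2(1-\gamma)^{-8}\varepsilon^{-4})$ samples for accuracy $\varepsilon/(1-\gamma)$, which gives the first row of Table~\ref{tab:rates}. Liu \textit{et al.}~\cite{liu} obtain an $\varepsilon^{-2}$ rate for policy evaluation under a different, spectral condition. We know of no earlier $\varepsilon^{-2}$ rate under the assumptions of~\cite{bvft}, and no matching lower bound.

Foster \textit{et al.}~\cite{foster} showed that realizability fails under a weaker coverage condition. Jia \textit{et al.}~\cite{jia} explained such failures through an aggregated MDP and extended them to policy evaluation from trajectories. We borrow hidden state types from~\cite{foster}, and the idea of separating informative transitions by long corridors from~\cite{jia}. Unlike theirs, our instances have a small one-step coverage coefficient, so the difficulty comes from the objective.

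On the side of planning, total-return problems with cycles were analyzed by Bertsekas and Tsitsiklis~\cite{bt}. A known drift function reduces a transient problem to a discounted one~\cite{veinott,feinberg}. Our clock is a drift condition of this kind, combined with potential-based reward shaping~\cite{ng}. Our loss uses pairwise comparisons as in~\cite{bvft}, sign tests as in Scheff\'e selection~\cite{devroye}, and weighted Bellman residuals as in~\cite{zanette}. Its quadratic term plays the role of the total-variance argument of~\cite{azar}. The new step is to test each pair on the highest-scoring samples of a convex score.

\subsection{Preliminaries}

An MDP has a finite but arbitrarily large \textbf{state set} $S$, a \textbf{terminal state set} $\partial S$, and a finite \textbf{action set} $A$. Write $S^\circ=S\setminus\partial S$ and $X=S^\circ\times A$. At $x=(s,a)\in X$, a reward $r\in[-1,1]$ and a successor $s'$ are drawn jointly, and $P(\cdot|x)$ is the law of $s'$. A \textbf{trajectory} $\tau$ starts from a distribution $\nu$ on $S^\circ$ and stops in $\partial S$. Its \textbf{length} $|\tau|$ is its number of actions.

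A policy is \textbf{proper} if $\E|\tau|<\infty$ from the start under consideration. Its \textbf{total return} from $\nu$ is then $J(\pi)=\E\sum_{t<|\tau|}r_t$. We assume that a proper policy exists from every state. Let $Q^*$ be the \textbf{optimal action value} over proper policies.

For $f:X\to\mathbb R$, put $V_f(s)=\max_af(s,a)$ on $S^\circ$ and $V_f=0$ on $\partial S$. Let $\pi_f$ be a \textbf{greedy policy}. We write $V^*=V_{Q^*}$ and $J^*=\E_\nu V^*$. When finite, $Q^*$ satisfies the \textbf{Bellman equation}
\[
Q^*(x)=\E[r+V^*(s')\mid x].
\]
A \textbf{discounted problem} is the special case in which every step independently ends the trajectory with probability $1-\gamma$.

The learner receives $n$ independent transitions $(x_i,r_i,s_i')$ with $x_i\sim\mu$. It is also given a finite class $\cF$ of functions $X\to[-M,M]$, where $M\ge1$.

\begin{assumption}[realizability]
\label{as:real}
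$Q^*\in\cF$.
\end{assumption}

\begin{assumption}[one-step coverage]
\label{as:cover}
For all $x\in X$ and $(s,a)\in X$,
\[
P(s|x)\le\xi\mu(s,a)\quad\text{and}\quad\nu(s)\le\xi\mu(s,a).
\]
\end{assumption}

\begin{remark}
The condition in~\cite{bvft} is $\mu(a|s)\ge1/C_A$ together with $P(s|x),\nu(s)\le C_S\mu(s)$. It implies Assumption~\ref{as:cover} with $\xi=C_SC_A$.
\end{remark}

We measure errors in the \textbf{top-average norm}
\[
\|h\|_\xi=\max\big\{\E_\rho|h|:\ \rho\text{ a distribution on }X,\ \rho\le\xi\mu\big\}.
\]
This is the conditional value at risk of $|h|$, that is, its mean over the top $1/\xi$ fraction of $\mu$. Assumption~\ref{as:cover} gives
\begin{equation}
\label{eq:cover}
\sum_{s\in S^\circ}P(s|x)\max_a|h(s,a)|\le\|h\|_\xi,
\end{equation}
and the same holds with $\nu$ in place of $P(\cdot|x)$. To see this, put mass $P(s|x)$ on a maximizing action at each $s$. The resulting measure lies below $\xi\mu$, and since $\xi\ge1$ it can be completed to a distribution below $\xi\mu$.

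\section{Analysis of the Statistical Gap}

Our lower bounds use MDPs in which some states are grouped into \textbf{cells}. Each cell has $2Z$ states, with $Z$ of each type. The law of a transition depends on such a state only through its cell and type. Whenever $\mu$, $\nu$ or $P$ selects a cell and a type, the state is uniform among the corresponding $Z$ states. The \textbf{reduced data} are obtained by replacing each state in a cell by the name of that cell.

\begin{lemma}[types are hidden]
\label{lem:hide}
Split each cell into types uniformly at random. Let the data consist of a fixed number of transitions, of almost surely finite trajectories of the uniform policy, and of uniform draws from given cells and types. As $Z\to\infty$, the data are within total variation $o(1)$ of the reduced data refilled with independent uniform states of the named cells.
\end{lemma}

\begin{proof}
First generate the cells, types, actions and rewards. Their law does not depend on $Z$. Give each occurrence of a state an independent uniform index in $\{1,\dots,Z\}$. Finally, map the pairs (type, index) to states by a uniform random bijection in each cell. With probability $1-o(1)$ all indices differ. In that case the states seen in each cell form a uniform sample without replacement, whatever their types. This is within $o(1)$ of sampling with replacement.
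\end{proof}

\begin{theorem}[exponential gap]
\label{thm:gap}
Let $B=\min\{L_{\max},\xi\}/8\ge1$ and $m=\lfloor B\rfloor$. For every learner and every $n\le(4/3)^m/8$, there is an instance with the following properties. Assumptions~\ref{as:real} and~\ref{as:cover} hold with $M=1$ and $|\cF|=|A|=2$, every trajectory has length at most $L_{\max}$, and the output $\hat\pi$ satisfies
\[
\Pr\big[J^*-J(\hat\pi)\ge1/8\big]\ge1/3.
\]
The same holds with $m=\lfloor\sqrt B\rfloor$ if every transition in the data is continued to a complete trajectory by the uniform policy.
\end{theorem}

\begin{proof}
Take $h=1$ for the first claim and $h=m$ for the second, so that $mh\le B$. Replace level $j$ of Example~\ref{ex:levels} by a corridor of cells $(j,1),\dots,(j,h)$, and add one state $s_0$. There are two actions.

The action \emph{quit} terminates, with reward $0$ at $s_0$ and $-1$ elsewhere. The action \emph{go} acts as follows.
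\begin{itemize}
\item At $s_0$, it pays $0$ and moves to type 1 of cell $(m,1)$.
\item In cell $(j,i)$ with $i<h$, it pays $0$ and moves to the same type of cell $(j,i+1)$.
\item In cell $(j,h)$, it makes a level transition as in Table~\ref{tab:levels}. A move to level $j'\ge1$ ends in type 1 of cell $(j',1)$.
\end{itemize}
Every trajectory has length at most $(m+1)h\le L_{\max}$.

Let $Q_\theta(\cdot,\text{go})$ equal $\theta v_j$ on level $j$ and $\theta/2$ at $s_0$. Let $Q_\theta(\cdot,\text{quit})$ be the reward for quitting. The Bellman equation is immediate except at type 2 of cell $(j,h)$ with $j<m$. There it reads
\[
\tfrac12(v_{j-1}-2c_j)+\tfrac12v_m=v_j,
\]
which holds because $v_m-v_j=3c_j$. Hence $Q^*=Q_\theta$, and we take $\cF=\{Q_{+1},Q_{-1}\}$.

Let $\nu$ put mass $1/2$ on $s_0$ and spread the rest uniformly over the other non-terminal states. Let $\mu(s,a)=\nu(s)/2$. For a state in a cell, $\mu(s,a)=1/(8mhZ)$ and $P(s|x)\le1/Z$. No transition enters $s_0$, so Assumption~\ref{as:cover} holds. None of $\cF$, $\mu$ and $\nu$ depends on $\theta$ or on the types.

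Consider the first level transition of a sample. If it occurs below level $m$, its type is uniform and independent of the preceding reduced data. By Table~\ref{tab:levels}, its reduced law does not depend on $\theta$. At level $m$, the two laws differ by $c_m\le(3/4)^m$ in total variation. In a trajectory, a second level transition needs $h$ further choices of \emph{go}, which has probability at most $2^{-m}$.

In both cases, the two laws of the reduced data are therefore within $2n(3/4)^m\le1/4$. Choose $Z$ so that the error in Lemma~\ref{lem:hide} is at most $1/24$. For uniform $\theta$ and random types, every test of $\theta$ then errs with probability at least $3/8-1/24=1/3$.

Apply this to the test that reports $+1$ exactly when $\hat\pi$ chooses \emph{go} at $s_0$ with probability at least $1/2$. When it errs, $\hat\pi$ takes the wrong action there with probability at least $1/2$. That action loses $1/2$, and $\nu(s_0)=1/2$. The claim holds on average over the instances, and hence for one of them.
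\end{proof}

Under the same two assumptions, discounted problems need only polynomially many samples~\cite{bvft}. \textbf{Removing the discount can therefore make learning exponentially harder for every algorithm.}

\section{Clock Condition Analysis}

We now describe information that restores learnability. A pair $(b,W)$, with $b\in\mathbb R$ and $W:S\to\mathbb R$ vanishing on $\partial S$, is a \textbf{clock} if
\begin{equation}
\label{eq:clock}
\E\big[\,b\,r+W(s)-W(s')\mid s,a\,\big]\ge1\quad\text{for all }(s,a)\in X.
\end{equation}

\begin{assumption}[clock class]
\label{as:clock}
The learner is given a number $L\ge M$ and a finite class $\cC$ of pairs $(b,W)$ with $|b|M+\|W\|_\infty\le L$. At least one of these pairs is a clock.
\end{assumption}

\begin{lemma}[sources of clocks]
\label{lem:sources}
Assumption~\ref{as:clock} holds in each of the following cases.
\begin{enumerate}
\item The problem is discounted. Take $b=0$, $W=1/(1-\gamma)$ on $S^\circ$, and $L=\max\{M,1/(1-\gamma)\}$.
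\item There is a time limit $H$, and the remaining time is part of the state. Take $b=0$, let $W$ be the remaining time, and put $L=\max\{M,H\}$.
\item All mean rewards are at least $r_0>0$, or all are at most $-r_0$. Take $b=1/r_0$ or $b=-1/r_0$ respectively, with $W=0$ and $L=M/r_0$.
\item For some known $\kappa\in(0,1]$, the class $\cF$ contains the optimal action value for the rewards $r+\kappa$. Take $\cC=\{(-1/\kappa,V_f/\kappa):f\in\cF\}$ and $L=2M/\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first three cases follow by substitution in~\eqref{eq:clock}. In the fourth, the optimal $f$ satisfies $V_f(s)\ge\E[r+\kappa+V_f(s')\mid s,a]$ for every action. Dividing by $\kappa$ gives~\eqref{eq:clock}.
\end{proof}

\begin{remark}
Suppose every non-terminal recurrent class of every deterministic stationary policy has negative average reward. There are finitely many such classes, so this remains true for $r+\kappa$ when $\kappa$ is small. The optimal value in case 4 is then finite~\cite{bt}. Clocks thus exist in all these environments, including the cyclic MDP in Example 1 of~\cite{yin}. They also exist in Theorem~\ref{thm:gap}, where one can use the maximal remaining time. That function depends on the hidden types, and the learner has no small class containing it.
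\end{remark}

A clock also ensures that accurate values give a policy that terminates.

\begin{lemma}[from values to policies]
\label{lem:greedy}
Suppose Assumptions~\ref{as:cover} and~\ref{as:clock} hold and $|Q^*|\le M$. If $d=\|f-Q^*\|_\xi\le M/(8L)$, then $\pi_f$ has expected length at most $4L$, and $J^*-J(\pi_f)\le16Ld$.
\end{lemma}

\begin{proof}
Greediness gives
\[
0\le V^*(s)-Q^*(s,\pi_f(s))\le2\max_a|f-Q^*|(s,a).
\]
Run $\pi_f$ for $\sigma=\min\{|\tau|,t\}$ steps, where $t\ge1$. Let $G_t$ be the expected sum of these action gaps. Conditioning each state on the preceding pair and using~\eqref{eq:cover}, we get $G_t\le2d(1+\E\sigma)\le4d\,\E\sigma$. The Bellman equation gives
\begin{equation}
\label{eq:telescope}
\E\sum_{j<\sigma}r_j=\E[V^*(s_0)-V^*(s_\sigma)]-G_t.
\end{equation}
Now sum~\eqref{eq:clock} over the same steps. Since $|W+bV^*|\le L$ and $|b|\le L/M$,
\[
\E\sigma\le2L+|b|G_t\le2L+\tfrac12\E\sigma.
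\]
Thus $\E\sigma\le4L$ and $G_t\le16Ld$. Let $t\to\infty$ in~\eqref{eq:telescope}.
\end{proof}

\section{Total Return Algorithm Design}

The algorithm compares candidates in pairs. Each pair defines a score, which is large where the two functions disagree. If both satisfied the Bellman equation, the clock would force this score to increase on average. By~\eqref{eq:cover}, however, the expected next score cannot exceed the top average of its positive part. One of the two candidates must therefore show a Bellman error on the highest-scoring samples, unless they nearly agree.

For a target accuracy $\varepsilon\in(0,M]$, set
\begin{equation}
\label{eq:params}
u=\frac{\varepsilon}{200L},\quad \eta=100u,\quad\lambda=\frac uM,\quad k=\Big\lfloor\frac n{8\xi}\Big\rfloor.
\end{equation}
For $f,g\in\cF$ and $(b,W)\in\cC$, define
\begin{align}
\Phi(y,z)&=|y-z|+\lambda(y^2+z^2)-\tfrac{\eta b}2(y+z),\notag\\
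\Psi(s,a)&=\Phi\big(f(s,a),g(s,a)\big)-\eta W(s),\label{eq:score}\\
w_{f,g}(x)&=\sgn\big(f(x)-g(x)\big)+2\lambda f(x)-\tfrac{\eta b}2.\notag
\end{align}
We use $\sgn0=0$. The \textbf{score} is $\Psi$, and the \textbf{weight} $w_{f,g}$ is a subgradient of $\Phi$ in its first argument. The undiscounted \textbf{Bellman error} of sample $i$ is
\[
e_{f,i}=f(x_i)-r_i-V_f(s_i').
\]

\begin{algorithm}
\caption{Selecting a Value Function by Top-Score Tests}
\label{alg:main}
\begin{algorithmic}[1]
\Require transitions, classes $\cF$ and $\cC$, parameters~\eqref{eq:params}.
\For{each $f,g\in\cF$ and $(b,W)\in\cC$}
\State Take the $k$ samples with the largest $\Psi(x_i)$, breaking ties by index.
\State Let $I$ consist of those among them with $\Psi(x_i)>0$.
\State $\ell(f;g,b,W)=\frac1k\sum_{i\in I}\big[w_{f,g}(x_i)e_{f,i}-\frac\lambda4e_{f,i}^2\big]$.
\EndFor
\State $\cL(f)=\max_{g\in\cF,\,(b,W)\in\cC}\ell(f;g,b,W)$.
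\State \Return $\hat f\in\arg\min_{f\in\cF}\cL(f)$.
\end{algorithmic}
\end{algorithm}

The set $I$ is symmetric in $f$ and $g$, and depends on the data only through $x_1,\dots,x_n$. Once the functions are evaluated on the data, Algorithm~\ref{alg:main} uses $O(|\cF|^2|\cC|n)$ operations. It does not need to know $\mu$. Its analysis uses two concentration lemmas.

\begin{lemma}[self-normalized bound]
\label{lem:self}
Let $Y_1,\dots,Y_q$ be independent, and let $t>0$ satisfy $t|Y_i|\le1/2$. With probability at least $1-e^{-\iota}$,
\[
\sum_i(Y_i-tY_i^2)\le\sum_i\E Y_i+\iota/t.
\]
\end{lemma}

\begin{proof}
For $|y|\le1/2$ we have $e^{y-y^2}\le1+y$. Hence $\E e^{tY_i-t^2Y_i^2}\le e^{t\E Y_i}$. Multiply these inequalities and apply Markov's inequality.
\end{proof}

The next lemma has an error of order $1/k$. An error of order $1/\sqrt k$ would lose a factor of $M$ in the final rate.

\begin{lemma}[empirical top average]
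\label{lem:top}
Fix $h:X\to[0,R]$, and suppose $\iota\le k\le n/(8\xi)$. With probability at least $1-2e^{-\iota}$, the average of the $k$ largest values $h(x_i)$ is at least $\|h\|_\xi-2R\iota/k$.
\end{lemma}

\begin{proof}
Let $\rho$ attain $T=\|h\|_\xi$, and put $p=\rho/(\xi\mu)\in[0,1]$ on the support of $\mu$. Then $\E_\mu p=1/\xi$ and $\E_\mu[p(h-T)]=0$. Define $c=p$ where $h>T$, and $c=p/3$ elsewhere. With $Y=c(h-T)$ and $\beta=\E_\mu[p(h-T)_+]$, we have
\[
\E Y=2\beta/3,\qquad \E Y^2\le10R\beta/9.
\]
Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, it follows that $\E e^{-Y/(2R)}\le1$. Thus $\sum_iY(x_i)\ge-2R\iota$ except with probability $e^{-\iota}$.

By the Chernoff bound, $\sum_ip(x_i)\ge n/(2\xi)$ except with probability $e^{-n/(8\xi)}\le e^{-\iota}$. In that case $\sum_ic(x_i)\ge k$. The weights $c(x_i)/\sum_jc(x_j)$ are then at most $1/k$ and sum to one. Their weighted average of $h$ is at least $T-2R\iota/k$, and it cannot exceed the average of the $k$ largest values.
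\end{proof}

We now prove the main result. It allows a small violation of realizability.

\begin{theorem}[learning the total return]
\label{thm:upper}
Suppose Assumptions~\ref{as:cover} and~\ref{as:clock} hold and $|Q^*|\le M$. Let $\varepsilon\in(0,M]$, $\delta\in(0,1)$ and $\iota=\ln(4|\cF||\cC|/\delta)$. Suppose some $f^\circ\in\cF$ satisfies $\|f^\circ-Q^*\|_\infty\le\varepsilon/(200L)$. If
\[
n\ge10^6\,\frac{\xi ML^2\iota}{\varepsilon^2},
\]
then, with probability at least $1-\delta$, Algorithm~\ref{alg:main} returns $\hat f$ with $\|\hat f-Q^*\|_\xi\le\varepsilon$.

In particular, under Assumption~\ref{as:real}, run the algorithm with target $\varepsilon/(16L)$. Then $O(\xi ML^4\iota/\varepsilon^2)$ samples suffice for $\pi_{\hat f}$ to be proper and to satisfy $J^*-J(\pi_{\hat f})\le\varepsilon$, with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
The parameters satisfy $\lambda\le u\le1/200$ and $\eta|b|\le1/2$. Therefore
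\begin{equation}
\label{eq:slope}
|2\lambda y-\eta b/2|\le1\quad\text{for }|y|\le M.
\end{equation}
In particular, $|w_{f,g}|\le2$, and $\Phi$ is $2$-Lipschitz in each argument on $[-M,M]^2$. The sample size gives $k\ge M\iota/u^2$, so $\iota/(\lambda k)\le u$.

We apply Lemma~\ref{lem:self} conditionally on $x_1,\dots,x_n$, which fixes every set $I$. We write $\E_i$ for expectation over $(r_i,s_i')$ given $x_i$.

\emph{Step 1: the good candidate has small loss.}
The Bellman equation gives $|\E_ie_{f^\circ,i}|\le2u$. Fix $(g,b,W)$. The variables $w_{f^\circ,g}(x_i)e_{f^\circ,i}$ have absolute value at most $6M$, mean at most $4u$, and square at most $4e_{f^\circ,i}^2$. Lemma~\ref{lem:self} with $t=\lambda/16$ gives
\[
\ell(f^\circ;g,b,W)\le4u+16\iota/(\lambda k)\le20u.
\]
Except with probability $|\cF||\cC|e^{-\iota}$, we therefore have
\begin{equation}
\label{eq:smallloss}
\cL(\hat f)\le\cL(f^\circ)\le20u.
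\end{equation}

\emph{Step 2: small losses force the score to increase.}
Fix $f\in\cF$, take $g=f^\circ$, and let $(b,W)\in\cC$ be a clock. Define the score of a successor by
\[
\psi(s)=\Phi\big(V_f(s),V_g(s)\big)-\eta W(s).
\]
It vanishes on $\partial S$. For one sample $(x,r,s')$, drop the index and put
\[
D_f=V_f(s')-f(x)=-e_f-r,
\]
with $D_g$ defined in the same way. Let
\[
Y=\Phi\big(V_f(s'),V_g(s')\big)-\Phi\big(f(x),g(x)\big)-\eta br.
\]
The absolute value lies above its supporting line, and the other terms of $\Phi$ expand exactly. Hence
\[
Y\ge w_{f,g}D_f+w_{g,f}D_g+\lambda(D_f^2+D_g^2)-\eta br.
\]
Since $w_{f,g}+w_{g,f}=2\lambda(f+g)-\eta b$, this gives
\begin{equation}
\label{eq:convex}
Y\ge-w_{f,g}e_f-w_{g,f}e_g+\lambda(D_f^2+D_g^2)-4u.
\end{equation}

The Lipschitz bound gives $|Y|\le2|D_f|+2|D_g|+1/2$. Thus $|Y|\le9M$ and, by Cauchy--Schwarz, $Y^2\le9(D_f^2+D_g^2+1)$. Also $D_f^2\ge e_f^2/2-1$, and likewise for $g$. Substituting these bounds in~\eqref{eq:convex} and using $\lambda\le u$, we obtain
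\begin{align*}
Y-\tfrac\lambda{18}Y^2\ge{}&-\big[w_{f,g}e_f-\tfrac\lambda4e_f^2\big]\\
&-\big[w_{g,f}e_g-\tfrac\lambda4e_g^2\big]-6u.
\end{align*}
Sum over $I$, which is the same set for both orders of the pair. Lemma~\ref{lem:self} with $t=\lambda/18$ shows that, except with probability $e^{-\iota}$,
\[
\frac1k\sum_{i\in I}\E_iY_i\ge-\cL(f)-\cL(g)-24u.
\]
For $x_i=(s_i,a_i)$, the definitions and~\eqref{eq:clock} give
\begin{align*}
\E_i\psi(s_i')-\Psi(x_i)&=\E_iY_i+\eta\,\E_i[br_i+W(s_i)-W(s_i')]\\
&\ge\E_iY_i+\eta.
\end{align*}
Writing $q=|I|/k\in[0,1]$, we conclude that
\begin{equation}
\label{eq:up}
\frac1k\sum_{i\in I}\big[\E_i\psi(s_i')-\Psi(x_i)\big]\ge q\eta-\cL(f)-\cL(g)-24u.
\end{equation}

\emph{Step 3: coverage limits the increase.}
We first show that $\psi(s)\le\max_a\Psi(s,a)$ on $S^\circ$. By symmetry, suppose $V_f(s)\ge V_g(s)$, and take $a=\pi_f(s)$. Then $g(s,a)\le V_g(s)\le f(s,a)$. By~\eqref{eq:slope}, $\Phi(y,z)$ is nonincreasing in $z$ for $z\le y$. Hence $\Psi(s,a)\ge\psi(s)$.

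Let $T=\|\Psi_+\|_\xi$, where $\Psi_+=\max\{\Psi,0\}$. By~\eqref{eq:cover}, $\E_i\psi(s_i')\le T$ for every $i$. Moreover,
\[
\Psi_+\le2M+2\lambda M^2+\eta L\le3M.
\]
The average of the $k$ largest values of $\Psi_+$ is $k^{-1}\sum_{i\in I}\Psi(x_i)$. By Lemma~\ref{lem:top}, it is at least $T-6M\iota/k\ge T-u$, except with probability $2e^{-\iota}$. Therefore
\begin{equation}
\label{eq:down}
\frac1k\sum_{i\in I}\big[\E_i\psi(s_i')-\Psi(x_i)\big]\le-(1-q)T+u.
\end{equation}

\emph{Step 4: combining the bounds.}
By a union bound, with probability at least $1-\delta$, inequality~\eqref{eq:smallloss} holds and \eqref{eq:up}--\eqref{eq:down} hold for every $f\in\cF$. Taking $f=\hat f$ gives
\[
(1-q)T+q\eta\le65u.
\]
Since $\eta=100u$, this forces $T\le65u$. From~\eqref{eq:score}, we have $|\hat f-f^\circ|\le\Psi_++\eta L$ pointwise. Hence
\[
\|\hat f-Q^*\|_\xi\le65u+\eta L+u\le\varepsilon.
\]
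The statement about the policy follows from Lemma~\ref{lem:greedy}.
\end{proof}

The clock is used only to choose and weight the tests. \textbf{The Bellman errors keep the original rewards and carry no discount, so the algorithm targets the total return itself.} For discounted problems, no extra information is needed.

\begin{corollary}[discounted return]
\label{cor:discount}
Consider an MDP with discount factor $\gamma$ and rewards in $[-1,1]$ that satisfies Assumption~\ref{as:cover}. Suppose $\cF$ is bounded by $1/(1-\gamma)$ and contains the optimal discounted action value. For $0<\varepsilon\le1/(1-\gamma)$ and confidence $1-\delta$, it suffices to have
\[
O\Big(\frac{\xi\ln(4|\cF|/\delta)}{(1-\gamma)^3\varepsilon^2}\Big)
\quad\text{and}\quad
O\Big(\frac{\xi\ln(4|\cF|/\delta)}{(1-\gamma)^5\varepsilon^2}\Big)
\]
samples to estimate that value within $\varepsilon$ in $\|\cdot\|_\xi$, and to find an $\varepsilon$-optimal policy, respectively.
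\end{corollary}

\begin{proof}
Replace each observed successor by a terminal state, independently with probability $1-\gamma$. Coverage is preserved, and the discounted return becomes a total return. Apply Theorem~\ref{thm:upper} with case 1 of Lemma~\ref{lem:sources} and $M=L=1/(1-\gamma)$.
\end{proof}

\section{Optimality Results}

Passing from values to a policy costs a factor of $L^2$ in Theorem~\ref{thm:upper}. In tabular discounted problems this loss can be avoided. Under realizability it cannot, whichever stationary policy the learner returns.

\begin{theorem}[matching lower bound]
\label{thm:lower}
There is a universal $c>0$ with the following property. Let $2\le M\le L$, $\gamma=1-1/L$, $\xi\ge16$, $0<\varepsilon\le M/128$ and $0<\delta\le1/24$. Consider the discounted problems that satisfy Assumptions~\ref{as:real} and~\ref{as:cover} with $|\cF|=2$. If a learner returns an $\varepsilon$-optimal stationary policy with probability at least $1-\delta$ on all of them, then
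\[
n\ge c\,\frac{\xi ML^4\ln(1/\delta)}{\varepsilon^2}.
\]
\end{theorem}

\begin{proof}
Each step ends the trajectory independently with probability $1/L$. We describe the transitions before this termination and let the learner observe them, which can only help it. Both the actions $a$ and the unknown $\theta$ lie in $\{\pm1\}$. Put
\begin{gather*}
p=\frac2M,\qquad m=\frac1{1-\gamma(1-p)},\\
\Delta=\frac{8\varepsilon}L,\qquad\alpha=\frac{2\Delta}{\gamma(L-m)}.
\end{gather*}
Then $m\le M/2$, $\Delta\le1/16$, and $\alpha\le64\varepsilon/L^2\le1/4$.

There are four states $y_{j,\sigma}$, with $j,\sigma\in\{\pm1\}$. At $y_{j,\sigma}$, both actions pay $\sigma$. With probability $1-p$ the state is unchanged. Otherwise $j$ is kept and $\sigma$ is redrawn with mean $j\theta\alpha$. Summing the expected discounted rewards gives
\[
V^*(y_{j,\sigma})=\sigma m+j\theta\alpha(L-m)=\sigma m+2j\theta\Delta/\gamma.
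\]

The other states form one cell $U$, whose rewards lie in $\{\pm1\}$. Action $a$ acts as follows.
\begin{itemize}
\item Type 1 moves to type 1, with mean reward $(a\theta-1)\Delta/2$.
\item With probability $1/2$, type 2 moves to type 1, with mean reward $-(2a\theta+1)\Delta/2$. Otherwise it moves to $y_{a,\sigma}$ with $\sigma$ uniform, and its mean reward is $-\Delta/2$.
\end{itemize}
We claim that $Q^*(s,a)=(a\theta-1)\Delta/2$ on all of $U$, so that $V^*=0$ there. The Bellman equation is immediate for type 1. For type 2, the mean reward is $-(a\theta+1)\Delta/2$ and the mean discounted continuation is $a\theta\Delta$. These have the required sum, and the solution is unique. Thus $Q^*$ is one of two functions, both bounded by $M$ and independent of the types.

Let $\nu$ be uniform on $U$. Let $\mu$ give mass $1/\xi$ to each of the eight pairs at the states $y_{j,\sigma}$, and spread the rest uniformly over $U\times A$. Each pair in $U\times A$ has mass at least $1/(8Z)$, so Assumption~\ref{as:cover} holds.

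A reduced transition from $U$ stays in $U$ with probability $3/4$. On this event, the expected reward contribution is
\[
\tfrac12(a\theta-1)\tfrac\Delta2-\tfrac14(2a\theta+1)\tfrac\Delta2=-\tfrac{3\Delta}8.
\]
The rewards are binary and the other branch does not involve $\theta$. Hence the law of the reduced transition does not depend on $\theta$. Only the states $y_{j,\sigma}$ are informative. By convexity, the Kullback--Leibler divergence between the two laws of one reduced sample is at most
\begin{equation}
\label{eq:kl}
\frac8\xi\,p\,\alpha\ln\frac{1+\alpha}{1-\alpha}\le\frac{48\alpha^2}{\xi M}.
\end{equation}

Suppose a stationary policy chooses $-\theta$ with probability $\omega$ at a uniform state of type 1. Half of the initial mass has type 1, and those trajectories remain in type 1. The policy therefore loses at least $\omega\Delta L/2=4\omega\varepsilon$. If it is $\varepsilon$-optimal, then $\omega\le1/4$.

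Evaluate the learner's policy on sufficiently many fresh states of type 1, and take the majority action. This tests $\theta$ with error at most $2\delta$, using a number of states independent of $Z$. For large $Z$, Lemma~\ref{lem:hide} turns it into a test on the reduced data with error at most $3\delta$ under each hypothesis.

By the Bretagnolle--Huber inequality~\cite[Theorem 14.2]{ls}, the two error probabilities of a test sum to at least $\frac12e^{-\mathrm{KL}}$. Thus~\eqref{eq:kl} gives
\[
\frac{48n\alpha^2}{\xi M}\ge\ln\frac1{12\delta}\ge\frac15\ln\frac1\delta.
\]
Substituting $\alpha\le64\varepsilon/L^2$ proves the theorem.
\end{proof}

These instances satisfy Assumption~\ref{as:clock} with a single known clock. The policy bound of Theorem~\ref{thm:upper} is therefore optimal in $\xi$, $M$, $L$, $\varepsilon$ and $\delta$ simultaneously. It is sharp up to a universal constant whenever $\delta\le1/(|\cF||\cC|)$. By Lemma~\ref{lem:greedy}, the value bound is optimal in the same sense for accuracies up to $M/(2048L)$.

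Taking $M=L$ gives the horizon factor $(1-\gamma)^{-5}$. The upper bound under Bellman completeness is $(1-\gamma)^{-4}$~\cite{xie20}. \textbf{Realizability alone is thus strictly more costly than completeness, even for discounted problems with one-step coverage.}

\section{Conclusion and Future Work}

Under realizability and one-step coverage, the total return can require exponentially more data than the discounted return. A class containing a clock removes this gap. The resulting loss has no discounting bias, allows non-terminating cycles, and attains the minimax rate up to the logarithm of the class size.

Several questions remain. Our lower bounds use two candidates, so they do not determine the exact dependence on $|\cF|$. We have not proved an upper bound matching Theorem~\ref{thm:gap}. Finally, the results are theoretical, and Algorithm~\ref{alg:main} enumerates the candidates. This suits selection among trained value functions, but turning the loss into a gradient-based training method is open.

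\end{document}
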